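\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\lip}{lip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}
\title{A logarithmic barrier for SGLD with non-gradient drifts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the $W_1$ contraction rate of Stochastic Gradient Langevin Dynamics (SGLD) with a general drift and a small constant step. The batch drifts are $K$-Lipschitz, and the symmetrized Jacobian of their mean is at most $-\kappa$ outside a ball of radius $R_0$. Coupling methods give rates that are exponentially small in $\chi=K/\kappa$, which is unavoidable in dimension one. We show that in each dimension $d\ge2$ the worst rate is polynomial in $\chi$, with a degree that grows with the inverse temperature $\beta$. An explicit example and a matching bound show that the largest Arrhenius exponent, as $\beta\to\infty$, is $(\frac12+o(1))KR_0^2\log\chi$ for large $\chi$. For gradient drifts it is $O(KR_0^2)$. For $d\ge2$, every temperature and polynomially small steps, we prove contraction at rate $K(2\chi)^{-C(\beta KR_0^2+\min(d,\log2\chi))}$.
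\end{abstract}

\section{Introduction}

Welling and Teh \cite{WT} proposed SGLD as a way to sample from $\pi\propto e^{-\beta U}$ when only unbiased estimates of $\nabla U$ are affordable. The same recursion makes sense for a drift that is not a gradient. This paper concerns the best rate at which it can be guaranteed to forget its initial condition.

We begin with the algorithm. Let $b^\xi:\R^d\to\R^d$ be a random vector field with mean $b$. Given a step $\eta$, put $T_k=k\eta$ and
\begin{equation}\label{eq:sgld}
\bar X_{k+1}=\bar X_k+\eta\, b^{\xi_k}(\bar X_k)+\sqrt{2\beta^{-1}}\,(W_{T_{k+1}}-W_{T_k}),
\end{equation}
where the batches $\xi_k$ are i.i.d.\ and independent of the Brownian motion $W$. Classical SGLD has $b^\xi=-\nabla U^\xi$. As $\eta\to0$, the chain approximates
\begin{equation}\label{eq:sde}
dX=b(X)\,dt+\sqrt{2\beta^{-1}}\,dW.
\end{equation}

Li, Liu and Wang \cite{LLW} proved that SGLD contracts in $W_1$ when the batch gradients are $K$-Lipschitz and $\nabla^2U\succeq\kappa I_d$ outside $B(0,R_0)$. Their Section 4 extends the theorem to general drifts, including all those with
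\begin{equation}\label{eq:jac}
-v\cdot\nabla b(x)\,v\ge\kappa|v|^2\qquad\text{for } |x|\ge R_0,\ v\in\R^d .
\end{equation}
Two dimensionless parameters govern the problem:
\[
\chi:=K/\kappa\ge1,\qquad \Gamma:=\beta KR_0^2 .
\]
The proof in \cite{LLW} converts \eqref{eq:jac} into dissipativity for pairs of points at distance at least $R\asymp\chi R_0$, and the resulting rate is exponentially small in $\chi^2$. Eberle's reflection coupling theorem \cite{Eb}, applied to \eqref{eq:sde} with the best function of $|x-y|$ that \eqref{eq:jac} provides, gives an exponent of order $\Gamma\chi$. The results for Euler schemes in \cite{EM,MMS} and the recent $W_p$ bounds for gradient drifts in \cite{Lu} also start from dissipativity at large distances. Monmarch\'e \cite{Mo} works directly with \eqref{eq:jac} and obtains contraction when a certain Feynman--Kac eigenvalue is negative.

In dimension one the exponent $\Gamma\chi$ is correct. A potential with $U''\approx-K$ on $(-R_0,R_0)$ and $U''=\kappa$ elsewhere has two wells of depth $\asymp KR_0^2\chi$. On the other hand, Ma, Chen, Jin, Flammarion and Jordan \cite{Ma} proved a log-Sobolev inequality with constant $\frac\kappa2e^{-16\Gamma}$ under a stronger, nonlocal notion of convexity outside the ball. Their approach adapts to gradient drifts satisfying \eqref{eq:jac} when $d\ge2$ (Section \ref{sec:grad}), but it needs the Gibbs form of the invariant measure. For general drifts this leaves a gap between the exponents $\Gamma$ and $\Gamma\chi$.

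We show that for $d\ge2$ and low temperature the answer is $\Gamma\log\chi$. Write the best small-step rate as $e^{-\beta(\mathcal H+o(1))}$ as $\beta\to\infty$; the precise definition is \eqref{eq:H}. For large $\chi$, the largest possible value of $\mathcal H/(KR_0^2)$ is as follows.
\begin{center}
\begin{tabular}{c|c|c}
$d=1$ & $d\ge2$, gradient drifts & $d\ge2$, general drifts\\ \hline
$\asymp\chi$ & $O(1)$ & $(\frac12+o(1))\log\chi$
\end{tabular}
\end{center}
To our knowledge, both inequalities in the last column are new. We also prove a non-asymptotic bound for \eqref{eq:sgld} at every temperature. It is polynomial in $\chi$ for each $d\ge2$, and quasi-polynomial uniformly in $d\ge2$. Thus the rate in \cite{LLW} can be improved from exponential to polynomial in $\chi$ under \eqref{eq:jac}, but not to a polynomial of fixed degree. Non-reversible perturbations that preserve the invariant measure can only help \cite{HHS}. In contrast, when $K,\kappa,R_0$ are held fixed, a non-gradient drift can be far slower than every gradient drift.

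The example is a narrow valley around the $x_1$-axis. A transverse restoring force of strength nearly $K$ holds the process in the valley. It also leaves enough room in \eqref{eq:jac} for an outward drift of size nearly $KR_0^2/|x_1|$ along the floor. This drift beats $-\kappa x_1$ up to $|x_1|\approx R_0\sqrt\chi$, and its integral is the barrier $\frac12KR_0^2\log\chi$. In a gradient system the process could climb out of the valley once and travel along the rim. Here it pays for each unit of time spent on the rim.

The converse presents two difficulties. The first is that \eqref{eq:jac} says little about two points separated by the ball. We compare both with a random point placed beside the ball. Combined with a convexity argument that goes back to Minty \cite{Mi} and Debrunner and Flor \cite{DF}, this produces one point towards which the whole drift is almost directed. The second is that a process must be brought close to that point at a prescribed time, in the presence of discretization and batch errors. We use a feedback control whose entropy cost is logarithmic in $\chi$, and conclude with the Hairer--Mattingly form of Harris' theorem \cite{HM}.

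Section \ref{sec:main} contains the assumptions and results. The example is treated in Section \ref{sec:ex} and the contraction bounds in Section \ref{sec:upper}. Section \ref{sec:grad} gives the comparison with gradient drifts.

\section{Assumptions and main results}\label{sec:main}

\subsection{Contractivity outside a ball}

\begin{assumption}\label{ass}
The dimension is $d\ge2$, and for some $K,\kappa,R_0>0$:
\begin{itemize}
\item[(a)] the mean drift $b=\E b^\xi$ is $C^1$ and satisfies \eqref{eq:jac};
\item[(b)] every $b^\xi$ is $K$-Lipschitz, and $\sigma^2:=\E|b^\xi(0)|^2<\infty$.
\end{itemize}
\end{assumption}

\begin{remark}
For $d\ge2$ this covers Assumption 2.1 of \cite{LLW}, whose $\kappa_0$ is our $\kappa$. Only the mean drift has to be confining. Theorem 4.1 of \cite{LLW} is stated under dissipativity at large distances, which is weaker than \eqref{eq:jac}. Our contraction bounds need \eqref{eq:jac} itself.
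\end{remark}

Throughout, $C,C_1,C_2$ denote positive absolute constants, and $C$ may change from line to line. We put $\Lambda:=1+\sigma/(KR_0)$.

\subsection{The worst contraction rate}

Let $P$ be the transition operator of \eqref{eq:sgld}. We consider the estimate
\begin{equation}\label{eq:contr}
W_1(\mu P^k,\nu P^k)\le c_0e^{-cT_k}W_1(\mu,\nu)
\end{equation}
for all $k\ge0$ and all laws $\mu,\nu$ with a first moment. As in \cite{LLW}, it implies geometric ergodicity. Let $c_*$ be the supremum of the numbers $c$ for which there are $c_0<\infty$ and $\eta_0>0$ such that \eqref{eq:contr} holds for all $\eta\le\eta_0$. No theorem of the form proved in \cite{LLW} can give a rate above $c_*$, whatever its prefactor and step restriction. The Arrhenius exponent is
\begin{equation}\label{eq:H}
\mathcal H:=\limsup_{\beta\to\infty}\beta^{-1}\log(K/c_*).
\end{equation}

\begin{theorem}[A slow non-gradient drift]\label{thm:ex}
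Let $d\ge2$, $0<\eps<1/4$, and let $K,\kappa,R_0>0$ satisfy $\chi\ge144\eps^{-6}$. There is a $K$-Lipschitz $C^1$ drift $b$ satisfying \eqref{eq:jac} with the following property. For every estimator $b^\xi$ of $b$ as in Assumption \ref{ass}, including $b^\xi=b$, and every $\beta$ such that
\[
q:=\tfrac12\big((1-4\eps)\sqrt\Gamma-\sqrt{d-1}\big)_+^2\ge2,
\]
one has $c_*\le K\,(144\eps^{-6}/\chi)^{q}$.
\end{theorem}

\begin{theorem}[Contraction at every temperature]\label{thm:poly}
Suppose Assumption \ref{ass} holds and $K\eta\le C^{-1}(\chi\Lambda)^{-14}$. Put $\Theta:=\Gamma+\min(d,\log2\chi)$. Then \eqref{eq:contr} holds with
\[
c=K(2\chi)^{-C\Theta},\qquad c_0=\Lambda(2\chi)^{C\Theta}.
\]
\end{theorem}

\begin{theorem}[The leading constant]\label{thm:sharp}
Under Assumption \ref{ass}, $\mathcal H\le KR_0^2\big(\frac12\log\chi+C\big)$.
\end{theorem}

Together the three theorems describe the worst case.

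\begin{corollary}\label{cor}
Fix $d\ge2$ and $K,\kappa,R_0$ with $\chi\ge C$. Take infima and suprema over all $b^\xi$ satisfying Assumption \ref{ass}. If $\Gamma\ge32d$, then
\[
K\chi^{-C\Gamma}\le\inf c_*\le K\chi^{-\Gamma/64}.
\]
Moreover,
\[
\tfrac12\log\chi-3\log\log\chi-C\le\frac{\sup\mathcal H}{KR_0^2}\le\tfrac12\log\chi+C .
\]
\end{corollary}

\begin{proof}
For the first claim use Theorem \ref{thm:poly}, and Theorem \ref{thm:ex} with $\eps=1/8$, for which $q\ge\Gamma/32\ge2$. For the second use Theorem \ref{thm:sharp}, and Theorem \ref{thm:ex} with $\eps=1/\log\chi$, noting that $q/\Gamma\to\frac12(1-4\eps)^2$ as $\beta\to\infty$.
\end{proof}

We close this section with conventions for the proofs. Measure length in units of some $R\ge R_0$ and time in units of $1/K$. This changes $(\kappa,\beta,\eta,\sigma,c)$ into $(1/\chi,\beta KR^2,K\eta,\sigma/(KR),c/K)$. We therefore assume from now on that
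\[
K=R_0=1,\qquad\kappa=1/\chi,
\]
and write $B$ for the open unit ball. Unless stated otherwise the unit is $R=R_0$, so that $\beta=\Gamma$.

Let $S_t$ be the semigroup of \eqref{eq:sde}. If \eqref{eq:sgld} and \eqref{eq:sde} start from $x$ and share $W$, then for $\eta\le1$
\begin{equation}\label{eq:strong}
\E|\bar X_{\lceil T/\eta\rceil}-X_T|^2\le C_T\,\eta\,(1+|x|^2),
\end{equation}
with $C_T$ independent of $\eta$ and $x$. This is the usual Gr\"onwall estimate for the Euler scheme. The extra terms $\eta(b^{\xi_k}-b)(\bar X_k)$ are martingale differences, so their partial sums have second moment $O(\eta(1+|x|^2))$. We also use a standard consequence of data processing for the relative entropy:
\begin{equation}\label{eq:ent}
\mathbb Q(E)\log\frac1{\PP(E)}\le H(\mathbb Q\|\PP)+\log2\qquad\text{for every event }E.
\end{equation}

\section{Proof of Theorem \ref{thm:ex}}\label{sec:ex}

\subsection{Construction of the drift}

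Write $x=(x_1,z)\in\R\times\R^{d-1}$, and put $\rho=1-\eps$ and $A=5\eps^{-2}$. Let $\psi(u)=\sin(\pi u/2)$ for $|u|\le1$ and $\psi(u)=\operatorname{sign}u$ otherwise. Define the $C^1$ functions
\[
g(u)=\frac{\psi(u/\eps)}{A+|u|},\qquad \phi(z)=\rho^2\Big(\rho-\sqrt{|z|^2+\eps^2}\Big)_+^2,
\]
and the drift
\begin{equation}\label{eq:example}
b(x_1,z)=\big(-\kappa x_1+g(x_1)\phi(z),\ -\rho z\big).
\end{equation}
We have $|g|\le1/A$, $|g'|\le3/(\eps A)$, $\phi\le1$ and $|\nabla\phi|\le2\rho\sqrt\phi$. Also $\kappa\le\eps/4$. Hence $\|\nabla b\|\le\rho+5/(\eps A)=1$.

To check \eqref{eq:jac}, let $|x|\ge1$ and $v=(v_1,v')$. If $|x_1|<\eps$, then $|z|^2+\eps^2>1$, so $\phi$ and $\nabla\phi$ vanish at $z$. If $|x_1|\ge\eps$, then $g'=-g^2$ at $x_1$. Since $\rho-\kappa\ge\rho^2$, in both cases
\[
-v\cdot\nabla b\,v-\kappa|v|^2=g^2\phi\,v_1^2-g\,v_1\nabla\phi\cdot v'+(\rho-\kappa)|v'|^2\ge\big(|g|\sqrt\phi\,|v_1|-\rho|v'|\big)^2\ge0 .
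\]

\subsection{Slow escape from the valley}

Let $\mathcal L=b\cdot\nabla+\beta^{-1}\Delta$. We construct a bounded function satisfying $\mathcal Lf\ge-\lambda f$ on a region inside $\{x_1>1\}$, for a very small $\lambda$.

\begin{proof}[Proof of Theorem \ref{thm:ex}]
Put $a=\sqrt{(d-1)/\beta}$, so that $a<1-4\eps$ and $2q/\beta=(1-4\eps-a)^2\le1$. Define $\theta$ by $1+\theta=\rho^2/(a+\eps)$. Then $1<1+\theta\le1/\eps$. Let
\[
Q=(A+x_1)^2-\theta|z|^2,\qquad Q_0=(A+1)^2,\qquad \Omega=\{x_1>0,\ Q>Q_0\},\qquad f=1-(Q_0/Q)^{q-1}.
\]
On $\Omega$ we have $x_1>1$ and $0<f<1$, and $f=0$ on $\partial\Omega$. Using $g=1/(A+x_1)$ and $|\nabla Q|^2=4Q+4\theta(1+\theta)|z|^2$, we find on $\Omega$
\[
\mathcal Lf=2(q-1)Q_0^{q-1}Q^{-q}\,I,
\]
where
\[
I=\phi+\theta\rho|z|^2-\kappa x_1(A+x_1)+\frac{1-2q}{\beta}-\theta a^2-\frac{2q\theta(1+\theta)}{\beta Q}|z|^2 .
\]
Now $x_1(A+x_1)\le Q+\theta|z|^2$, and $\rho-\kappa-1/(\eps Q_0)\ge\rho-\eps/2\ge\rho^2$. Therefore
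\[
I\ge\phi+\rho^2\theta|z|^2-\theta a^2-2q/\beta-\kappa Q .
\]
The minimum of $(\rho-t)_+^2+\theta t^2$ over $t\ge0$ is $\rho^2\theta/(1+\theta)$. Taking $t^2=|z|^2+\eps^2$ gives
\[
\phi+\rho^2\theta|z|^2-\theta a^2\ge\frac{\rho^4\theta}{1+\theta}-\theta(a+\eps)^2=(\rho^2-a-\eps)^2\ge(1-3\eps-a)^2 .
\]
Consequently $I\ge\eps^2-\kappa Q$.

Put $Q_1=\eps^2/\kappa$. Since $Q_0\le36\eps^{-4}$, the assumption on $\chi$ gives $Q_1\ge4Q_0$. Where $Q\le Q_1$ we have $\mathcal Lf\ge0$. Where $Q>Q_1$ we have $f\ge1/2$ and $\mathcal Lf\ge-2(q-1)\kappa(Q_0/Q_1)^{q-1}$. As $4(q-1)\le4^{q-1}$ for $q\ge2$, it follows that
\[
\mathcal Lf\ge-\lambda f\ \text{ on }\Omega,\qquad \lambda:=\kappa(4Q_0/Q_1)^{q-1}\le(144\eps^{-6}\kappa)^q .
\]
Start \eqref{eq:sde} from $x\in\Omega$ and let $\tau$ be its exit time from $\Omega$. By It\^o's formula, $e^{\lambda(t\wedge\tau)}f(X_{t\wedge\tau})$ is a local submartingale, bounded on bounded time intervals. Thus $\PP(\tau>t)\ge f(x)e^{-\lambda t}$.

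Let $\Psi(x)=\psi(x_1)$. The drift commutes with the reflection $x\mapsto x'=(-x_1,z)$, so $S_t\Psi$ is odd in $x_1$ and vanishes on $\{x_1=0\}$. Let $\tau_0\ge\tau$ be the hitting time of that hyperplane. The strong Markov property gives
\[
S_t\Psi(x)-S_t\Psi(x')=2\,\E[\Psi(X_t);\tau_0>t]\ge2\,\PP(\tau>t)\ge2f(x)e^{-\lambda t}.
\]
If \eqref{eq:contr} holds for all small $\eta$, then by \eqref{eq:strong} the left side is at most $\frac\pi2c_0e^{-ct}|x-x'|$. Letting $t\to\infty$ yields $c\le\lambda$.
\end{proof}

\section{Proof of Theorems \ref{thm:poly} and \ref{thm:sharp}}\label{sec:upper}

We first derive two deterministic consequences of Assumption \ref{ass}. We then prove the theorems, leaving the probabilistic estimates to Section \ref{sec:aux}.

\subsection{Geometry of the drift}

Put $G(x)=-b(x)-\kappa x$ and $D(x,y)=(G(x)-G(y))\cdot(x-y)$. For a unit vector $e$, the quantity $e\cdot\nabla G\,e$ lies in $[-2,1]$ and is nonnegative outside $B$. Integrating along the segment $[x,y]$ gives
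\begin{equation}\label{eq:D}
-4|x-y|\le D(x,y)\le|x-y|^2,\qquad D(x,y)\ge0\ \text{ if }[x,y]\cap B=\emptyset .
\end{equation}
If $Y$ is a bounded random point with mean $\bar y$, expanding the product gives
\begin{equation}\label{eq:id}
\E D(x,Y)=\big(G(x)-\E G(Y)\big)\cdot(x-\bar y)+\E D(Y,\bar y).
\end{equation}

The first lemma shows that the influence of the ball decays with the distance to it. The coefficient $1$ in $\omega$ is the source of the constant $\frac12$ in Theorem \ref{thm:sharp}.

\begin{lemma}\label{lem:two}
Let $\omega(u)=(1+u)^{-1}+132(1+u)^{-2}$. For all $x,y\in\R^d$,
\[
D(x,y)\ge-|x-y|\big(\omega(|x|)+\omega(|y|)\big).
\]
\end{lemma}

\begin{proof}
By symmetry and \eqref{eq:D}, we may assume that $3\le|x|\le|y|$ and that $[x,y]$ meets $B$. Let $\bar y\in B$ be the point of the segment nearest to $0$. Write $x=\bar y-ae$ and $y=\bar y+a'e$ with $|e|=1$ and $e\perp\bar y$. Then $a'\ge a\ge|x|-1\ge2$ and $a'\ge|y|-1$. Since $d\ge2$, there is a unit vector $n\perp e$ with $\bar y=|\bar y|n$. Put $t=(a+1)/(a-1)$.

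The segments $[x,\pm tn]$ avoid $B$. Indeed, consider $sx\pm(1-s)tn$. If $s\ge1/a$, its $e$-component has modulus at least $1$. If $s<1/a$, its $n$-component has modulus at least $t-(t+1)/a=1$. The same argument applies to $[y,\pm tn]$.

Let $Y\in\{tn,-tn\}$ have mean $\bar y$. Then $\E D(Y,\bar y)\le t^2$, and \eqref{eq:id} gives
\[
0\le-a\big(G(x)-\E G(Y)\big)\cdot e+t^2,\qquad 0\le a'\big(G(y)-\E G(Y)\big)\cdot e+t^2 .
\]
Divide by $a$ and $a'$ respectively and add. Since $t^2\le1+16/a$,
\[
\frac{D(x,y)}{|x-y|}\ge-t^2\Big(\frac1a+\frac1{a'}\Big)\ge-\frac1a-\frac1{a'}-\frac{32}{a^2}.
\]
Finally, $(u-1)^{-1}+32(u-1)^{-2}\le\omega(u)$ for $u\ge3$.
\end{proof}

\begin{lemma}\label{lem:shift}
Given lines $l_0,\dots,l_d$ in $\R^d$, $d\ge2$, there is a vector $v$ with $|v|\le25$ such that all the lines $l_i\pm v$ have distance at least $2$ from the origin.
\end{lemma}

\begin{proof}
The forbidden vectors form $2(d+1)$ tubes of radius $2$. Let $V_d$ be the volume of the unit ball. An inscribed double cone shows that $V_d\ge2V_{d-1}/d$. Each tube meets $B(0,25)$ in volume at most $50\cdot2^{d-1}V_{d-1}$. The tubes therefore cover at most the fraction $2d(d+1)(2/25)^{d-1}\le(24/25)^{d-1}<1$ of that ball.
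\end{proof}

\begin{proposition}\label{prop:minty}
There is a point $\hat x\in\R^d$ such that
\begin{equation}\label{eq:minty}
(x-\hat x)\cdot b(x)\le-\kappa|x-\hat x|^2+C_1\Big(1+\frac{|x-\hat x|}{1+|x|}\Big)\qquad\text{for all }x\in\R^d .
\end{equation}
\end{proposition}

\begin{proof}
For fixed $x$, let $F(x)$ be the set of points $\hat x$ satisfying \eqref{eq:minty}. It is compact. Fan's lemma \cite[Lemma 1]{Fan} states that compact sets $F(x)$, $x\in\R^d$, have a common point if the convex hull of each finite set $\{x_i\}$ lies in $\bigcup_iF(x_i)$. By Carath\'eodory's theorem, it suffices to show that every convex combination $\bar x=\sum_{i=0}^dt_ix_i$ satisfies
\begin{equation}\label{eq:avg}
\sum_it_i\big[(x_i-\bar x)\cdot b(x_i)+\kappa|x_i-\bar x|^2\big]\le C_1\sum_it_i\Big(1+\frac{|x_i-\bar x|}{1+|x_i|}\Big).
\end{equation}
Let $l_i$ be a line containing $\bar x$ and $x_i$, and take $v$ from Lemma \ref{lem:shift}. Let $Y=\bar x\pm v$ with equal probabilities. By \eqref{eq:id} and $\sum_it_i(x_i-\bar x)=0$, the left side of \eqref{eq:avg} equals
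\[
-\sum_it_i(x_i-\bar x)\cdot G(x_i)=\E D(Y,\bar x)-\sum_it_i\,\E D(x_i,Y).
\]
The first term on the right is at most $625$. Suppose that $D(x_i,Y)<0$. Then $y=(1-s)Y+sx_i\in B$ for some $s\in[0,1]$. The point $y+s(Y-\bar x)$ lies on one of the lines $l_i\pm v$, so $2\le1+25s$. Hence $|x_i-Y|=|y-Y|/s\le25(1+|Y|)$. Lemma \ref{lem:two} now gives
\[
-D(x_i,Y)\le133\Big(25+\frac{|x_i-\bar x|+25}{1+|x_i|}\Big),
\]
which proves \eqref{eq:avg}.
\end{proof}

\subsection{From accessibility to contraction}

Put $r(x)=(1+|x-\hat x|^2)^{1/2}$. Taking $x=0$ in \eqref{eq:minty} and using $|b(0)|\le\sigma$, we obtain
\begin{equation}\label{eq:size}
r(0)\le C\Lambda\chi,\qquad \E|b^\xi(x)|^2\le(\sigma+|x|)^2\le2r(x)^2+C\Lambda^2\chi^2 .
\end{equation}
Also $(x-\hat x)\cdot b(x)\le-\frac34\kappa r^2+C\chi$ by \eqref{eq:minty}. Suppose that
\begin{equation}\label{eq:regime}
\beta\ge d,\qquad\eta\le\kappa/(4\Lambda^2).
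\end{equation}
Expanding the square in \eqref{eq:sgld} then gives $Pr^2\le(1-\kappa\eta)r^2+C\eta\chi$. Hence, with $L:=C_2\chi\ge2$,
\begin{equation}\label{eq:mom}
P^kr^2\le e^{-\kappa T_k}r^2+L^2 .
\end{equation}
Both theorems rest on the following criterion, proved in Section \ref{sec:aux}.

\begin{proposition}\label{prop:harris}
Assume \eqref{eq:regime}. Suppose there are a ball $B'$ of radius $R'$, an integer $n$ and $p>0$ such that $P^n(x,B')\ge p$ whenever $r(x)\le8L$. Put $\alpha=\frac p2e^{-16\beta R'^2}$. Then \eqref{eq:contr} holds with
\[
c=\frac{\alpha}{2T_n+12\chi},\qquad c_0=\frac{C\sqrt\beta\,\Lambda\chi}{\alpha}.
\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
If $d\ge C(\Gamma+\log2\chi)$, Lemma \ref{lem:high} below gives a stronger conclusion. Otherwise $\Gamma+d\le C\Theta$. In that case choose the length unit $R$ with $R^2=R_0^2+d/(\beta K)$ in the original variables. The normalized inverse temperature becomes $\beta=\Gamma+d$, and $\Lambda$ does not increase, so \eqref{eq:regime} holds. By Proposition \ref{prop:access} below, Proposition \ref{prop:harris} applies with $T_n\le CL^7$, $R'^2=2J$ and $p=\frac14e^{-8\beta J}$, where $J\le C\log L$. Thus $\alpha\ge(2\chi)^{-C\beta}$, and the theorem follows.
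\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
By \eqref{eq:minty} and Brouwer's theorem, the zeros of $b$ form a nonempty compact set. Let $y_*$ be a zero of largest norm, and put $\varrho=|y_*|$. The Freidlin--Wentzell action \cite{FW} of a path $\gamma$ is $\frac14\int|\dot\gamma-b(\gamma)|^2dt$. We first show that every point can be joined to $y_*$ with action at most $\frac12\log\chi+C$.

\emph{Step 1: following the flow.} The solution of $\dot\gamma=b(\gamma)$ has zero action. If it never meets $\bar B$, then $|b(\gamma_t)|\le e^{-\kappa t}|b(\gamma_0)|$ by \eqref{eq:jac}, so it converges to a zero of $b$. A short segment traversed at unit speed has small action. Thus, with action at most $1$, we reach a point $x$ that lies in $\bar B$ or is a zero. We may assume $x\ne y_*$. Put $a=1+|x|$. Then
\begin{equation}\label{eq:a}
|x-y_*|\le\varrho+a,\qquad a\le2+\varrho,\qquad a\le C\sqrt\chi .
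\end{equation}
Only the last bound needs proof, and only when $x$ is a zero. In that case $D(x,y_*)=-\kappa|x-y_*|^2<0$, so $[x,y_*]$ meets $B$ and $|x-y_*|\ge a-2$. Lemma \ref{lem:two} gives $\kappa(a-2)\le2\omega(|x|)\le C/a$, as required.

\emph{Step 2: crossing the barrier.} For $y\ne y_*$ put $s=|y-y_*|$. Since $|y|\ge|s-\varrho|$, \eqref{eq:D} and Lemma \ref{lem:two} give
\[
\frac{y-y_*}{s}\cdot b(y)\le\mathbf 1_{\{s>\varrho-1\}}\big(\omega(|s-\varrho|)+\omega(\varrho)\big).
\]
By \eqref{eq:a}, the integral of the right side over $s\in[0,\varrho+a]$ is at most $\log(1+a)+C$. So on this interval it has a smooth positive majorant $\bar\omega$ with $\int\bar\omega\le\frac12\log\chi+C$. Starting from $x$, solve
\[
\dot y=b(y)-2\bar\omega(s)\,(y-y_*)/s .
\]
Then $\dot s\le-\bar\omega(s)$. The path reaches $y_*$ in finite time, and its action is $\int\bar\omega(s)^2dt\le\int\bar\omega(s)\,ds$.

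\emph{Step 3: a common arrival time.} Take a fine finite net of the compact set $\{r\le8L\}$, which does not depend on $\beta$. Join a given point to the net by a short segment, follow the path above, and then wait at $y_*$ at no cost. This gives one time $T$, independent of $\beta$, at which $y_*$ can be reached from every point of $\{r\le8L\}$ by a path $\gamma$ of action at most $A_*:=\frac12\log\chi+C$.

Add the deterministic drift $\dot\gamma-b(\gamma)$ to \eqref{eq:sde}. By Girsanov's theorem, the new law has relative entropy at most $\beta A_*$ with respect to the old one. By Gr\"onwall's inequality, the new process ends within $e^T\sqrt{2/\beta}\sup_{t\le T}|W_t|$ of $y_*$. Therefore \eqref{eq:ent} gives, for all large $\beta$ and all starting points in $\{r\le8L\}$,
\[
\PP(|X_T-y_*|\le1/2)\ge2e^{-\beta(A_*+1)}.
\]
By \eqref{eq:strong}, Proposition \ref{prop:harris} applies for all small $\eta$, with $B'=B(y_*,1)$, $n=\lceil T/\eta\rceil$ and $p=e^{-\beta(A_*+1)}$. Hence $\mathcal H\le A_*+17$.
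\end{proof}

\subsection{Propositions and lemmas used in the proofs}\label{sec:aux}

Throughout this subsection $\eta\le\kappa/4$ and $m=\lceil1/\eta\rceil$, so that $1\le T_m\le2$. Write
\[
\lip f(x)=\limsup_{y\to x}\frac{|f(y)-f(x)|}{|y-x|}.
\]
For Lipschitz $f$, its supremum is the Lipschitz constant $\Lip f$. By Kantorovich duality, \eqref{eq:contr} is equivalent to $\Lip(P^kf)\le c_0e^{-cT_k}$ for all $1$-Lipschitz $f$. We normalize the total variation distance to lie in $[0,1]$.

Synchronous coupling gives $\Lip(Pf)\le(1+\eta)\Lip f$. If $[x,y]$ avoids $B$, then
\begin{equation}\label{eq:sync}
\E|x-y+\eta(b^\xi(x)-b^\xi(y))|^2\le(1-2\kappa\eta+\eta^2)|x-y|^2\le(1-\kappa\eta)|x-y|^2 .
\end{equation}
Consequently
\begin{equation}\label{eq:local}
\Lip(Pf)\le\max\Big\{e^{-\kappa\eta/2}\Lip f,\ \sup_{|x|\le1}\lip Pf(x)\Big\}.
\end{equation}
The second term is handled by a standard coupling by change of measure, as in \cite{ATW}.

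\begin{lemma}\label{lem:smooth}
For Lipschitz $f$, $a\in\R$ and $x,y\in\R^d$,
\begin{gather}
\lip P^mf(x)\le2\sqrt\beta\,\big(P^m(f-a)^2(x)\big)^{1/2},\label{eq:grad}\\
(P^mf(y))^2\le e^{4\beta|x-y|^2}P^mf^2(x),\label{eq:harnack}\\
\|\delta_xP^m-\delta_yP^m\|_{TV}\le1-\tfrac12e^{-4\beta|x-y|^2}.\label{eq:tv}
\end{gather}
\end{lemma}

\begin{proof}
Start $\bar X$ at $x$ and put $\bar Y_k=\bar X_k+(1-k/m)(y-x)$. Then $\bar Y_m=\bar X_m$. The process $\bar Y$ solves \eqref{eq:sgld} with the $k$th Gaussian increment shifted by a vector determined by $\bar X_k$ and $\xi_k$, of length at most $2\eta|x-y|$. Girsanov's theorem gives a density $M$ with
\[
P^mf(y)=\E[Mf(\bar X_m)],\qquad\E M=1,\qquad\E M^2\le e^{4\beta|x-y|^2}.
\]
Cauchy--Schwarz gives \eqref{eq:harnack}. Applied to $\E[(M-1)(f(\bar X_m)-a)]$, it gives \eqref{eq:grad}. It also gives $\E\min(1,M)\ge\E\frac M{1+M}\ge\frac1{1+\E M^2}$, which proves \eqref{eq:tv}.
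\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:harris}]
The first part follows \cite{HM}. Let $N=n+m+\lceil3\chi/\eta\rceil$, so that $3\chi\le T_N\le T_n+6\chi$. Put $V=r/L$. By \eqref{eq:mom}, $P^NV\le V/4+1$, and $P^jV\le V+1$ for every $j$. Write $s=V(x)+V(y)$ and
\[
\mathsf d(x,y)=\mathbf 1_{\{x\ne y\}}(1+\alpha s/4).
\]
For $x\ne y$, couple $\delta_xP^N$ and $\delta_yP^N$ maximally. If $s\le8$, the hypothesis and \eqref{eq:tv} show that the two points coincide with probability at least $\alpha$. Their mean $\mathsf d$-distance is then at most $1-\alpha+\frac\alpha4(\frac s4+2)$. If $s>8$, it is at most $1+\alpha s/8$. Since $\alpha\le1/2$, both bounds are at most $(1-\alpha/2)\mathsf d(x,y)$.

Thus $P^N$ contracts the Lipschitz seminorm associated with $\mathsf d$ by the factor $1-\alpha/2$, and each $P^j$ at most doubles it. A $1$-Lipschitz function $f$ has seminorm at most $4L/\alpha$. Since $c\le\alpha/(2T_N)$,
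\[
|P^kf(y)-P^kf(\hat x)|\le CL\alpha^{-1}e^{-cT_k}(1+V(y)).
\]
For $|x|\le1$ we have $P^m(1+V)^2(x)\le C\Lambda^2$ by \eqref{eq:size} and \eqref{eq:mom}. So \eqref{eq:grad}, applied to $P^{k-m}f$, gives $\lip P^kf(x)\le c_0e^{-cT_k}$ for $k\ge m$ and $|x|\le1$. For $k\le m$ we have $\Lip(P^kf)\le e^2$. As $c\le\kappa/2$, induction with \eqref{eq:local} completes the proof.
\end{proof}

The next estimate uses Proposition \ref{prop:minty} in full. Up to a constant, the outward radial drift is at most the reciprocal of a local length scale $\ell$, and $\int ds/\ell(s)$ grows only logarithmically.

\begin{proposition}\label{prop:access}
Let $\beta\ge d$ and $\eta\le C^{-1}(\chi\Lambda)^{-14}$. There are $J\le C\log L$ and $n$ with $T_n\le CL^7$ such that
\[
P^n(x,\{r^2\le2J\})\ge\tfrac14e^{-8\beta J}\qquad\text{whenever }r(x)\le8L .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: a Lyapunov function.} Let $r_0=r(0)$. For $s\ge1$ define
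\[
\ell(s)=\min(s,1+|s-r_0|),\qquad w(s)=\exp\Big(2\int_1^s\frac{dt}{\ell(t)}\Big),\qquad h(s)=\frac{w(s)}{\ell(s)^2}.
\]
From $1/t\le1/\ell(t)\le1/t+1/(1+|t-r_0|)$ we get $s^2\le w(s)\le s^6$ and $w(r_0)\le r_0^4$. Almost everywhere,
\[
(\log h)'=2(1-\ell')/\ell\in[0,4],\qquad w'=2h\ell,\qquad w''=(4-2\ell')h\in[2h,6h].
\]
So $h$ is nondecreasing. It is constant on $[r_0,\infty)$, and hence $1\le h\le r_0^4$.

Put $\Phi(x)=w(r(x))$, and abbreviate $h(r(x))$ to $h$. Note that $\ell(r(x))\le\min(r(x),1+|x|)$ and $|\nabla\Phi|^2=4h\Phi(1-r^{-2})$. Also $r^2\ge2$ when $\Phi\ge8$. With \eqref{eq:minty}, these facts give
\begin{equation}\label{eq:Phi}
\nabla\Phi\cdot b\le4C_1h,\qquad 0\preceq\nabla^2\Phi\preceq8hI_d\ \text{ a.e.},\qquad 2h(\Phi-8)\le|\nabla\Phi|^2\le4h\Phi .
\end{equation}

\emph{Step 2: one controlled step.} Let $\lambda_0=(8L)^{-6}$ and $\lambda\in[\lambda_0,1]$. Consider $x'=x+\eta v+\zeta$, where $v=b^\xi(x)-\lambda\nabla\Phi(x)$ and $\zeta\sim N(0,2\eta\beta^{-1}I_d)$. By convexity and Taylor's formula,
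\begin{align*}
\Phi(x')&\le\tfrac12\Phi(x+2\eta v)+\tfrac12\Phi(x+2\zeta)\\
&\le\Phi+\nabla\Phi\cdot(\eta v+\zeta)+8r_0^4\eta^2|v|^2+8h|\zeta|^2e^{8|\zeta|}.
\end{align*}
Since $\beta\ge d$, we have $\E|\zeta|^2e^{8|\zeta|}\le C\eta$. By \eqref{eq:size}, \eqref{eq:Phi} and the step restriction,
\[
8r_0^4\eta^2\,\E|v|^2\le C\eta^2(\chi\Lambda)^8\Phi\le\tfrac12\eta\lambda_0\Phi .
\]
Using \eqref{eq:Phi} again, we find an absolute constant $M\ge1$ such that
\begin{equation}\label{eq:step}
\E\Phi(x')\le\Phi+\eta h\big(\tfrac M4-\tfrac32\lambda\Phi\big).
\end{equation}

\emph{Step 3: the schedule.} Define deterministic sequences by
\[
\theta_k=\lambda_k\,h\big(w^{-1}(M/\lambda_k)\big),\qquad\lambda_{k+1}=(1+\eta\theta_k)\lambda_k,
\]
and stop at the first $n$ with $\lambda_n\ge1$. For $k<n$ we have $\lambda_0\le\theta_k\le r_0^4\le1/\eta$. Hence $\lambda_n\le2$ and
\[
\lambda_0T_n\le\sum_{k<n}\eta\theta_k\le2\log(2/\lambda_0).
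\]
In particular $T_n\le CL^7$.

Let $\tilde X$ start from $x$ and follow \eqref{eq:sgld} with the additional drift $u_k=-\lambda_k\nabla\Phi(\tilde X_k)$. Put $y_k=\lambda_k\Phi(\tilde X_k)$ and $h_k=h(r(\tilde X_k))$. Then $|u_k|^2\le4\lambda_kh_ky_k$, and \eqref{eq:step} gives
\[
\E[y_{k+1}\mid\tilde X_k]+\tfrac\eta{16}|u_k|^2\le(1+\eta\theta_k)\Big(y_k+\eta\lambda_kh_k\big(\tfrac M4-\tfrac32y_k\big)\Big)+\tfrac14\eta\lambda_kh_ky_k .
\]
If $y_k\ge M$, then $\lambda_kh_k\ge\theta_k$ by monotonicity of $h$, and $\frac M4-\frac32y_k\le-\frac54y_k$. The right side is then at most $y_k$. If $y_k<M$, then $\lambda_kh_k\le\theta_k$, and the right side is at most $y_k+2M\eta\theta_k$. Since $y_0\le1$ and $y_n\ge r(\tilde X_n)^2$, summation yields
\[
\E\,r(\tilde X_n)^2+\frac1{16}\,\E\sum_{k<n}\eta|u_k|^2\le J:=1+4M\log(2/\lambda_0).
\]
Thus $r(\tilde X_n)^2\le2J$ with probability at least $1/2$. The relative entropy of the controlled chain with respect to \eqref{eq:sgld} is at most $\frac\beta4\E\sum_{k<n}\eta|u_k|^2\le4\beta J$. Now apply \eqref{eq:ent}.
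\end{proof}

Finally, in high dimension the chain rarely visits the ball, as was observed for Gibbs measures in \cite{Ma}. Synchronous coupling is then enough.

\begin{lemma}\label{lem:high}
If $d\ge C(\beta+\log2\chi)$, then \eqref{eq:contr} holds with $c=\kappa/4$ and $c_0=C$.
\end{lemma}

\begin{proof}
Let $\varphi_{s,y}(x)=e^{-|x-y|^2/(2s)}$. For a fixed batch, $F=\mathrm{id}+\eta b^\xi$ is a bijection with $|F(x)-F(y)|\ge(1-\eta)|x-y|$. A Gaussian integral shows that the transition operator for this batch maps $\varphi_{s,y}$ to a function bounded by
\[
\Big(1+\frac{2\eta}{\beta s}\Big)^{-d/2}\varphi_{s',F^{-1}(y)},\qquad s'=\frac{s+2\eta/\beta}{(1-\eta)^2}.
\]
Start from $\mathbf 1_{B(0,2)}\le e^{2\beta}\varphi_{1/\beta,0}$ and iterate $m$ times. The parameter $s$ stays below $C/\beta$, so averaging over the batches gives
\[
p_0:=\sup_xP^m(x,B(0,2))\le e^{2\beta-d/C}.
\]

Fix $n$, and couple two chains synchronously from points with $|x-y|\le e^{-T_n}$. Their difference $Z_k$ satisfies $|Z_k|\le1$ for $k\le n$, and $C^{-1}|Z_{k-m}|\le|Z_k|\le C|Z_{k-m}|$. For $m\le k<n$, \eqref{eq:sync} and conditioning at step $k-m$ give
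\[
\E|Z_{k+1}|^2\le(1-\kappa\eta)\E|Z_k|^2+4\eta\,\E\big[|Z_k|^2;|\bar X_k|<2\big]\le(1-\kappa\eta+Cp_0\eta)\,\E|Z_k|^2 .
\]
The assumption on $d$ makes $Cp_0\le\kappa/2$. Thus $\E|Z_n|\le Ce^{-\kappa T_n/4}|x-y|$. This bounds $\lip P^nf$ everywhere for each $1$-Lipschitz $f$.
\end{proof}

\section{Gradient drift case}\label{sec:grad}

We check here that no gradient drift behaves like \eqref{eq:example}. The convexification strategy is that of \cite{Ma}. Lemma \ref{lem:shift} replaces their nonlocal convexity hypothesis, and \eqref{eq:local} transfers the rate to SGLD.

\begin{proposition}\label{prop:grad}
If Assumption \ref{ass} holds and $b=-\nabla U$, then $c_*\ge\frac14\kappa e^{-C\Gamma}$.
\end{proposition}

\begin{proof}
Let $V=U-\kappa|x|^2/2$, and let $\bar x=\sum_{i=0}^dt_ix_i$ be a convex combination. Choose $l_i$ and $v$ as in Proposition \ref{prop:minty}. The function $\bar V=\frac12(V(\cdot+v)+V(\cdot-v))$ is convex along each $l_i$, and $|\bar V-V|\le625$. Averaging the inequalities $\bar V(x_i)\ge\bar V(\bar x)+\nabla\bar V(\bar x)\cdot(x_i-\bar x)$ gives
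\[
V(\bar x)\le\sum_it_iV(x_i)+1250 .
\]
The convex envelope of $V$ is the infimum of such sums \cite[Corollary 17.1.5]{Ro}. Hence $U$ differs from a $\kappa$-strongly convex function by at most $1250$. A potential that is $\kappa$-strongly convex has spectral gap at least $\kappa$, and a bounded perturbation reduces the gap by at most the exponential of $\beta$ times its oscillation (Bakry--\'Emery and Holley--Stroock; see \cite{BGL}). So $S_t$ has spectral gap at least $\lambda:=\kappa e^{-C\beta}$ in $L^2(\pi)$, where $\pi\propto e^{-\beta U}$.

Let $f$ be $1$-Lipschitz and $F=S_Tf-\pi(f)$. Below, $C'$ denotes constants independent of $f$, $T$ and $\eta$. We have $\|F\|_{L^2(\pi)}\le C'e^{-\lambda T}$ and $\|F\|_{L^8(\pi)}\le C'$, so $\|F\|_{L^4(\pi)}\le C'e^{-\lambda T/3}$. Letting $\eta\to0$ shows that \eqref{eq:harnack} holds for $S_1$. Apply it to truncations of $F^2$ and average the right side over $B$ with respect to $\pi$. This gives $S_1F^2\le C'e^{-2\lambda T/3}$ on $\bar B$.

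Put $n=\lceil T/\eta\rceil$ and $N=n+m$. By \eqref{eq:strong},
\[
P^m\big(P^nf-\pi(f)\big)^2\le C'e^{-2\lambda T/3}+C_T\eta\quad\text{on }\bar B .
\]
Fix $T$ large. For all small $\eta$, \eqref{eq:grad} then gives $\lip P^Nf\le e^{-\lambda T_N/4}$ on $\bar B$, for every $1$-Lipschitz $f$. By \eqref{eq:local}, the numbers $a_k=\Lip(P^kf)$ satisfy
\[
a_k\le\max\big(e^{-\kappa\eta/2}a_{k-1},\ e^{-\lambda T_N/4}a_{k-N}\big),\qquad k\ge N.
\]
Since $a_k\le e^{T_N}$ for $k\le N$ and $T_N\le T+3$, induction gives $a_k\le e^{2(T+3)}e^{-\lambda T_k/4}$.
\end{proof}

\section{Conclusion}

For Lipschitz drifts that contract outside a ball in dimension $d\ge2$, the worst small-step contraction rate of SGLD is polynomial in the condition number $\chi$. The largest Arrhenius exponent is $(\frac12+o(1))KR_0^2\log\chi$, and only non-gradient drifts approach it. At a fixed temperature with $\Gamma\ge32d$, we have determined the degree of the polynomial only up to an absolute factor. We do not know its exact value, nor whether the term $\min(d,\log2\chi)$ in Theorem \ref{thm:poly} can be replaced by a constant. The exponent $14$ in the step restriction has not been optimized.

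\end{document}
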